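# What the Convex Relaxation Sees: Noise Thresholds and a Spurious Reflection in the Procrustes-Wasserstein Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to align two unlabeled point clouds starts by matching their Gram matrices over bistochastic matrices. We ask what this convex program computes. We work in the planted model of Even, Ganassali, Maier and Massoulié, with $n$ points in $\mathbb R^d$ and noise level $\sigma$, and use their transport metric. In low dimensions the program collapses to one over $d\times d$ contractions, which depends only on the sample means and covariances. Its noise threshold is $(nd)^{-1/4}$, and becomes $d^{-1/2}$ once the clouds are rescaled to equal norms. Both orders are sharp for $d\ll(\log n/\log\log n)^{2/3}$, and we locate the thresholds within a factor $\log n$ for every $d\ll n$. Below the threshold, the Ping-Pong algorithm succeeds in polynomial time. In fixed dimension with $n^{-1/4}\ll\sigma\ll1$, the exactly solved unscaled program leads it instead to an explicit wrong reflection.

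## 1 Introduction

Aligning two sets of embeddings without supervision requires finding both a relabeling and an orthogonal transformation. Each is easy to compute given the other, so practical methods alternate between them, and the outcome depends on the starting point. Grave et al. [2019] and Even et al. [2024] obtain this point from a convex relaxation.

We study that relaxation in the planted model of Even et al. [2024]:
$$Y=Q^\star XP^\star+\sigma Z.$$
Here $X,Z\in\mathbb R^{d\times n}$ are independent standard Gaussian matrices, $Q^\star$ is orthogonal, and $P^\star$ is a permutation matrix (the transpose of theirs). With $\mathcal D_n$ the set of bistochastic matrices, the program is
$$\min_{P\in\mathcal D_n}f(P),\qquad f(P)=\|X^\top XP-\lambda^2PY^\top Y\|_F^2.\tag{1}$$
We call it *raw* when $\lambda=1$, as in their Ping-Pong algorithm, and *normalized* when $\lambda=\|X\|_F/\|Y\|_F$.

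A bistochastic matrix can have small transport cost while putting no mass on $P^\star$. It is therefore natural to ask which features of the clouds (1) uses, and when its solution is accurate in transport cost. We obtain three answers.

(i) We find the noise thresholds of both programs:

  (i.a) within a factor $\log n$ for all $d\ll n$;

  (i.b) with no logarithmic loss in low dimensions.

(ii) We show that in low dimensions (1) reduces to a $d\times d$ program involving only the first two empirical moments.

(iii) We prove that Ping-Pong succeeds below these thresholds, and identify its incorrect output above the raw threshold in fixed dimension.

### 1.1 Discussion and related work

*Previous results on Ping-Pong.* Even et al. [2024] analyze one Frank-Wolfe step followed by one round of alternation, under the condition $\sigma\le n^{-c}$. For $d\ll\log n$, they also obtain small transport cost when $\sigma\ll d^{-1/2}$, by searching a net of the orthogonal group. In the range of Theorem 2, the normalized relaxation works under exactly this last condition, in polynomial time. To our knowledge, the minimizers of (1) had not been analyzed in this model.

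*Relaxations of graph alignment.* Aflalo et al. [2015] treat matrices with simple spectrum, and Fan et al. [2023] analyze a regularized relaxation without positivity constraints. The closest results concern correlated Gaussian Wigner matrices. There, Varma et al. [2025] and Massoulié et al. [2026] locate the transition at $n^{-1/2}$, up to subpolynomial factors. The success proof of Massoulié et al. compares the minimizer with $P^\star$.

That comparison is uninformative in most of our range. Indeed $f(P^\star)$ has order $\sigma^2n^2d$, while the constant matrix has objective $O(nd)$. Once $\sigma\gg n^{-1/2}$, the truth scores worse than a matrix that ignores the data. Our proofs construct better competitors.

| Reference | Object | Regime | Success | Failure |
|---|---|---|---|---|
| Even et al. | one Ping-Pong step | $\log n\ll d\ll n/\log n$ | $\sigma\le n^{-c}$ | |
| Varma et al.; Massoulié et al. | Wigner relaxation | full rank | $\sigma\ll n^{-1/2}/\log^4n$ | $\sigma=n^{-1/2+\delta}$ |
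| Theorem 1 | program (1) | $d\ll n$ | $\sigma\ll\sigma_0/\log n$ | $\sigma\gg\sigma_0\log n$ |
| Theorem 2 | raw | low dimensions | $\sigma\ll(nd)^{-1/4}$ | $\sigma\gg(nd)^{-1/4}$ |
| Theorem 2 | normalized | low dimensions | $\sigma\ll d^{-1/2}$ | $\sigma\gg d^{-1/2}$ |

*Table 1: Earlier guarantees and ours. The scale $\sigma_0$ is defined in Theorem 1.*

*Other estimators.* Wang et al. [2022] and Gong and Li [2024] study the overlap in low dimensions. For $d\ge\mathrm{polylog}(n)$, Niu et al. [2026] achieve exact recovery at constant noise by counting trees. Our thresholds concern the relaxation, and show that in high dimensions its solution loses accuracy well before that method does.

### 1.2 Problem setting and metrics of performance

*Notations.* Throughout, $n\to\infty$, $1\le d\ll n$ and $0<\sigma\le1$. Limits of random variables are in probability, and $O_P,o_P$ have their usual meanings. We write $\mathcal O(d)$ for the orthogonal group, $e=\mathbf 1/\sqrt n$, $J=ee^\top$, and
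$$\mathcal C_n=\{P:\|P\|_{\rm op}\le1,\ Pe=P^\top e=e\}\supset\mathcal D_n.$$
A *near-minimizer* is a random $\hat P\in\mathcal D_n$ with $f(\hat P)\le\min_{\mathcal D_n}f+o_P(n)$.

*Performance metrics.* Following Even et al. [2024], let
$$c^2(P,P^\star)=\tfrac1n\|X(P-P^\star)\|_F^2,\quad \ell^2(Q,Q^\star)=\|Q-Q^\star\|_F^2,\quad \mathrm{ov}(P)=\tfrac1n\langle P,P^\star\rangle.$$
We also use $\mathrm{cor}(P)=\langle XP,XP^\star\rangle/\|X\|_F^2$.

*Comparison between metrics.* For $P\in\mathcal D_n$,
$$(1-\mathrm{cor}(P))^2\le\frac{n\,c^2(P,P^\star)}{\|X\|_F^2}\le2(1-\mathrm{cor}(P)).$$
The relaxation *succeeds* if $\mathrm{cor}(\hat P)\to1$ for every near-minimizer, that is, $c^2=o_P(d)$. It *fails* if $\mathrm{cor}(\hat P)\to0$ for every near-minimizer. In that case $c^2\ge(1-o_P(1))d$, which is the cost of $J$.

When $d\gg\log n$, all entries of $X^\top X/d-I$ are uniformly $o_P(1)$. Hence $\mathrm{cor}-\mathrm{ov}\to0$ uniformly on $\mathcal D_n$.

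*Organization.* Section 2 gives the thresholds and Section 3 their algorithmic consequences. The proofs are in the appendices.

## 2 Thresholds for the relaxation

### 2.1 High dimensions

Our first result holds for every $d\ll n$.

**Theorem 1.** *Let $\sigma_0=\min(n^{-1/4},d^{-1/2})$ for the raw program and $\sigma_0=d^{-1/2}$ for the normalized one. The relaxation succeeds if $\sigma\ll\sigma_0/\log n$ and fails if $\sigma\gg\sigma_0\log n$.*

The two scales have different causes. At $d^{-1/2}$, the noise mixes the eigenvectors of the sample covariance. At $n^{-1/4}$, the inflation of the variance by $\sigma^2$ exceeds its sampling fluctuations. Normalizing removes the second effect.

### 2.2 Low dimensions

**Theorem 2.** *Assume $d\ll(\log n/\log\log n)^{2/3}$. Let $\sigma_c=(nd)^{-1/4}$ for the raw program and $\sigma_c=d^{-1/2}$ for the normalized one. The relaxation succeeds if $\sigma\ll\sigma_c$ and fails if $\sigma\gg\sigma_c$.*

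In fixed dimension, the normalized program thus succeeds whenever $\sigma\to0$, however slowly. The proof rests on the following reduction.

### 2.3 From bistochastic matrices to contractions and back

Center and whiten the clouds by writing
$$X=ae^\top+\Sigma U,\qquad \lambda Y=be^\top+\Lambda V,$$
where $\Sigma,\Lambda\succ0$ and $U,V\in\mathbb R^{d\times n}$ have orthonormal rows orthogonal to $e$. Up to scaling, $a,b$ are the sample means and $\Sigma^2,\Lambda^2$ the sample covariances. For $M\in\mathbb R^{d\times d}$, put
$$g(M)=\|\Sigma^2M-M\Lambda^2\|_F^2+\|\Sigma a-M\Lambda b\|^2+\|M^\top\Sigma a-\Lambda b\|^2+(\|a\|^2-\|b\|^2)^2.$$

Suppose $Pe=P^\top e=e$, and let $M=UPV^\top$. Compress the residual in (1) to $e$ and the rows of $U$ on the left, and to $e$ and the rows of $V$ on the right. The four blocks give the four terms of $g$. Thus $f(P)\ge g(M)$, with equality if
$$UP=MV,\qquad PV^\top=U^\top M.\tag{2}$$
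Condition (2) says that, under the coupling $P/n$, both conditional expectations are linear.

**Theorem 3.** *Assume $d\ll\log n/\log\log n$, and let $\varepsilon=C_0d\log\log n/\log n$ for a large universal constant $C_0$. With high probability (w.h.p.), every $M$ with $\|M\|_{\rm op}\le1-\varepsilon$ satisfies (2) for some $P\in\mathcal D_n$. Consequently,*
$$0\le\min_{\mathcal D_n}\sqrt f-\min_{\|M\|_{\rm op}\le1}\sqrt{g(M)}=O_P(\varepsilon\sqrt{nd}).\tag{3}$$

The proof of the first assertion uses no dependence between the clouds. Up to the error in (3), the $n^2$ positivity constraints amount to one operator-norm constraint.

## 3 Computational aspects

### 3.1 Guarantees for the Ping-Pong algorithm

The algorithm runs $T$ Frank-Wolfe steps on (1), from $J$ and with step sizes $1/(k+2)$, to obtain $P_0$. It then performs $K$ rounds. In round $k$, the *Ping* step takes $Q_k$ minimizing $\|QXP_{k-1}-Y\|_F$ over $\mathcal O(d)$, which is the polar factor of $YP_{k-1}^\top X^\top$. The *Pong* step takes $P_k$ minimizing $\|Q_kXP-Y\|_F$ over permutations.

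**Corollary 1.** *Assume the success condition of Theorem 1 or 2. Let $T\gg nd\log n$ and fix $K\ge1$. Then $c^2(P_K,P^\star)$ and $\ell^2(Q_K,Q^\star)$ are $o_P(d)$. If also $d\gg\log n$ and $K\ge2$, then $P_K=P^\star$ w.h.p.*

### 3.2 The output above the threshold

Let $\bar x$ be the sample mean and $S=XX^\top$. Apply Gram-Schmidt to $\bar x,S\bar x,\dots,S^{d-1}\bar x$ to obtain $r_0,\dots,r_{d-1}$, and define the reflection
$$R_X=\sum_{k=0}^{d-1}(-1)^kr_kr_k^\top.$$

**Theorem 4.** *Fix $d\ge2$ and assume $n^{-1/4}\ll\sigma\ll1$. Let $P_0$ be any exact minimizer of the raw program. There is $c=c(d)>0$ such that, uniformly over $1\le K\le n^c$,*
$$Q_K-Q^\star R_X\to0,\qquad \ell^2(Q_K,Q^\star)\to4\lfloor d/2\rfloor,\qquad c^2(P_K,P^\star)\to4\lfloor d/2\rfloor.$$

For even $d$, the limit $2d$ is the mean error of a random guess, although the noise tends to zero.

## Conclusion

In low dimensions the relaxation compares two means and two covariances, and its threshold depends strongly on a single scale factor. Two questions remain open. We have not removed the logarithms from Theorem 1. Also, outside Theorem 4 our failure results concern the relaxed solution itself, and do not exclude that rounding extracts a weaker signal from it.

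## A Useful results

### A.1 Conventions and standard estimates

By equivariance, assume $Q^\star=I$ and $P^\star=I$. We pass to subsequences when distinguishing asymptotic cases.

Let $\rho=(1+\sigma^2)^{-1/2}$ and $X'=\rho Y$, a standard Gaussian matrix. Define $h$ by $\lambda Y=\sqrt{1+h}\,X'$. Primes denote objects built from $X'$. Set
$$A=X^\top X,\quad S=XX^\top,\quad B=(1+h)A',\quad \mathcal L(P)=AP-PB.$$
Write $X=\sum_{i=1}^ds_ip_iw_i^\top$ for the ordered singular value decomposition. Choose $p_i,p_i'$ as functions of $(S,S')$ with $\langle p_i,p_i'\rangle\ge0$. Let $\Pi$ project onto the row space of $X$. Expand $e=\sum_{i=0}^d\xi_iw_i$, where $w_0\in\ker A$ is a unit vector, and put $s_0=0$. Indices run over $[d]$ unless stated otherwise.

The singular values of $X$, $X'$ and their centered versions are uniformly $\sqrt n+O_P(\sqrt d)$, and $\|X-X'\|_{\rm op}=O_P(\sigma\sqrt n)$. Moment computations give
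$$\|S-S'\|_F=O_P(\sigma d\sqrt n),\quad \operatorname{Tr}(S-S')=O_P(\sigma\sqrt{nd}),\quad f(J)=O_P(nd).\tag{4}$$
The first bound also holds after centering. The last shows that $f(\hat P)=O_P(nd)$ for every near-minimizer.

We have $h=\sigma^2$ in the raw case and $h=O_P(\sigma/\sqrt{nd})$ in the normalized case. Uniformly on $\mathcal C_n$,
$$\sqrt{f(P)}=\|AP-PA'\|_F+O_P(|h|n\sqrt d).\tag{5}$$

### A.2 Singular values and singular vectors

The first lemma is a rectangular analogue of an estimate of Aizenman et al. [2017]. Its proof uses the zero-counting idea of Kane [2011].

**Lemma 1.** *For $\eta>0$, $\mathbb E\,\#\{(i,j):i\ne j,\ |s_i-s_j|\le\eta\}\le2\eta d^{3/2}$.*

*Proof.* Condition on the matrix $X_-$ formed by the last $d-1$ rows. Let $X_\theta$ have first row $z_\theta=z\cos\theta+\tilde z\sin\theta$, with $z,\tilde z$ independent standard Gaussians. For almost every $s$, $\det(X_\theta X_\theta^\top-s^2I)$ is a nonzero trigonometric polynomial of degree at most two, so it has at most four zeros. The spectrum is simple for almost every $\theta$. For any interval $\mathcal I$, the area formula therefore gives
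$$\int_0^{2\pi}\sum_i\mathbf 1_{\mathcal I}(s_i(\theta))\,|\dot s_i(\theta)|\,d\theta\le4|\mathcal I|.$$
Here $\dot s_i=p_i(1)\langle w_i,\dot z_\theta\rangle$, and $\dot z_\theta$ is standard Gaussian and independent of $X_\theta$. Hence
$$\mathbb E\Big[\sum_i\mathbf 1_{\mathcal I}(s_i)|p_i(1)|\ \Big|\ X_-\Big]\le\sqrt{2/\pi}\,|\mathcal I|.$$
Sum this over the intervals of radius $\eta$ around the singular values of $X_-$. By interlacing, $s_i$ lies in at least $\#\{j\ne i:|s_i-s_j|\le\eta\}$ of them. Finally, $|p_i(1)|$ is independent of $(s_j)_j$ and has mean at least $\sqrt{2/(\pi d)}$. ∎

Let $i$ be an independent uniform index and $\mathrm{gap}_i=\min_{j\ne i}|s_i-s_j|$. Lemma 1 and integration give
$$\mathbb P(\mathrm{gap}_i\le\eta)\le2\eta\sqrt d,\qquad \mathbb E\sum_{j\ne i}\max(\eta,|s_i-s_j|)^{-2}\le4\sqrt d/\eta.\tag{6}$$
In particular, $\sum_{j\ne i}(s_i-s_j)^{-2}=O_P(d)$.

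The next lemma concerns the noise sensitivity of eigenvectors; see Chatterjee [2014] for this phenomenon.

**Lemma 2.** *(a) If $\sigma\sqrt d\to0$ and $i$ is uniform, then $s_i-s_i'=o_P(d^{-1/2})$ and $\langle p_i,p_i'\rangle\to1$.*

*(b) For every $\eta>0$ and integer $m\ge1$,*
$$\mathbb E\sum_{|s_i-s_j'|\le\eta}\langle p_i,p_j'\rangle^2\le C\Big(\frac m{\sigma^2}+\frac{\eta d^{3/2}}m\Big).$$

*Proof.* (a) For Lipschitz $F$, Hermite expansion gives
$$\mathbb E\|F(X)-F(X')\|^2\le2(1-\rho)\,\mathbb E\|\nabla F\|^2\le\sigma^2\,\mathbb E\|\nabla F\|^2.$$
Taking $F=s_i$ proves the first claim. Next take $F=\min(1,\mathrm{gap}_i/\eta)\,p_ip_i^\top$. First-order perturbation gives
$$\|\nabla p_i\|^2=\sum_{j\ne i}\frac{s_i^2+s_j^2}{(s_i^2-s_j^2)^2}\le\sum_{j\ne i}(s_i-s_j)^{-2}.$$
By (6), $\mathbb E\|\nabla F\|^2\le C(\eta^{-2}+\sqrt d/\eta)$. Choose $\sigma\ll\eta\ll d^{-1/2}$. Then $F(X)-F(X')\to0$, and both cutoffs equal one w.h.p.

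(b) Take two partitions of $\mathbb R$ into cells of length $2\eta$, shifted from each other by $\eta$. Any two numbers within $\eta$ share a cell in one of them, so it suffices to treat one partition.

Let $F_{\mathcal I}(X)=\sum_{s_i\in\mathcal I}p_ip_i^\top$ if the cell $\mathcal I$ holds at most $m$ singular values, and $F_{\mathcal I}(X)=0$ otherwise. By Lemma 1, the expected number of discarded singular values of each matrix is at most $4\eta d^{3/2}/m$. Each contributes at most one to the sum. It remains to bound
$$\sum_{\mathcal I}\mathbb E\langle F_{\mathcal I}(X),F_{\mathcal I}(X')\rangle=\sum_{k\ge0}\rho^k\omega_k,$$
where $\omega_k$ is the total Hermite weight in degree $k$.

The part of $F_{\mathcal I}$ of degree at most $k$ inherits the symmetry $F(RX\Omega)=RF(X)R^\top$ for orthogonal $R,\Omega$. Any such polynomial takes values in $\mathcal E_k=\operatorname{span}(I,S,\dots,S^k)$. To see this, evaluate it at $X=(\operatorname{diag}(s),0)$. Sign changes show that its value is diagonal and even in each $s_j$. Permutations show that entry $i$ is one fixed polynomial in $s_i^2$ and the power sums $\sum_{j\ne i}s_j^{2q}=\operatorname{Tr}S^q-s_i^{2q}$. So it is a polynomial in $s_i^2$ of degree at most $k$, with coefficients independent of $i$.

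It follows that
$$\omega_0+\dots+\omega_k\le\mathbb E\sum_{\mathcal I}\|\mathrm{Proj}_{\mathcal E_k}F_{\mathcal I}(X)\|_F^2\le m(k+1),$$
because the matrices $F_{\mathcal I}(X)$ are mutually orthogonal with squared norms at most $m$. Summation by parts gives $\sum_k\rho^k\omega_k\le m/(1-\rho)\le4m/\sigma^2$. ∎

### A.3 Two consequences of orthogonal invariance

**Lemma 3.** *There is a random $\Omega\in\mathcal O(n)$ with $\Omega e=e$ and $\|A\Omega-\Omega A'\|_F=O_P(\sigma\sqrt{nd})$.*

*Proof.* We use a doubling argument in the spirit of Ohta [2009]. Consider the action $X\mapsto RX\Omega$, with $R,\Omega$ orthogonal and $\Omega e=e$. Let $(X_t)$ be a stationary Ornstein-Uhlenbeck process with correlation $\exp(-t)$. Let $\varphi(t)$ be the expected squared Frobenius distance between the orbits of $X_0$ and $X_t$.

Given $X_t$, the matrices $X_0$ and $X_{2t}$ are i.i.d. Replace each, by the same measurable rule, with a point of its orbit nearest to $X_t$. The resulting points $N,\tilde N$ are conditionally i.i.d., so
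$$\varphi(2t)\le\mathbb E\|N-\tilde N\|_F^2\le2\,\mathbb E\|N-X_t\|_F^2=2\varphi(t).$$

A generic orbit has codimension at most $2d$. Indeed, centering maps it onto the set of $d\times(n-1)$ matrices with $d$ prescribed singular values. By dominated convergence, $\varphi(t)/t$ tends to twice this codimension as $t\to0$. Repeated halving gives $\varphi(t)\le4dt$ for all $t$.

At $t=\log(1/\rho)$ we obtain $R,\Omega$ with $\mathbb E\|RX\Omega-X'\|_F^2\le2\sigma^2d$. To conclude, note that
$$\|\Omega^\top A\Omega-A'\|_F\le(\|X\|_{\rm op}+\|X'\|_{\rm op})\,\|RX\Omega-X'\|_F.\qquad∎$$

**Lemma 4.** *Let $G$ be a fixed $N\times N$ matrix and $(u,v)$ a uniform orthonormal pair. With probability $1-O(N^{-3})$,*
$$|u^\top Gv|+|u^\top Gu-\operatorname{Tr}G/N|\le\frac CN\big(\|G\|_F\sqrt{\log N}+\|G\|_{\rm op}\log N\big).$$

*Proof.* Given $v$, spherical concentration yields $|u^\top Gv|\le C\|Gv\|\sqrt{\log N/N}$. Writing $v$ as a normalized Gaussian vector gives $\sqrt N\|Gv\|\le C(\|G\|_F+\|G\|_{\rm op}\sqrt{\log N})$. For the second term, apply the Hanson-Wright inequality to $G-(\operatorname{Tr}G/N)I$. ∎

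## B Criteria for success and failure

The first criterion expands the constraint $Pe=e$ in eigenvectors, as in Aflalo et al. [2015].

**Lemma 5.** *If $\sigma\sqrt d\to0$ and a random $P\in\mathcal D_n$ satisfies $\|AP-PA'\|_F^2=o_P(n)$, then $\mathrm{cor}(P)\to1$.*

*Proof.* Take $i$ uniform. Since $w_i=X^\top p_i/s_i$, Lemma 2(a) gives $\|w_i-w_i'\|\to0$. The law of $(X,X')$ is invariant under simultaneous right rotations. Hence $\xi_i-\xi_i'=o_P(n^{-1/2})$ and $1/|\xi_i|=O_P(\sqrt n)$.

Let $\tilde P_{ij}=w_i^\top Pw_j'$. Then $\xi_i=\sum_{j=0}^d\tilde P_{ij}\xi_j'$, and Cauchy-Schwarz gives
$$|\xi_i-\tilde P_{ii}\xi_i'|^2\le\|w_i^\top(AP-PA')\|^2\sum_{0\le j\le d,\ j\ne i}\frac{\xi_j'^2}{(s_i^2-s_j'^2)^2}.$$
The first factor is $o_P(n/d)$, by averaging over $i$.

In the sum, the term $j=0$ is $O_P(n^{-2})$. For the other terms, Lemma 2(a) and (6) give $|s_i-s_j'|\ge|s_i'-s_j'|/2$ w.h.p. Also $\mathbb E[\xi_j'^2\mid s']=1/n$. So the sum is $O_P(d/n^2)$.

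Therefore $\tilde P_{ii}\to1$, and $w_i^\top Pw_i\to1$. These numbers are bounded, so $\mathrm{cor}(P)=\sum_is_i^2w_i^\top Pw_i/\sum_is_i^2\to1$. ∎

In high dimensions, positivity gives a stronger criterion. Localizing $e$ in spectral windows is related to the band projection of Massoulié et al. [2026].

**Lemma 6.** *If $d\gg\log n$ and a random $P\in\mathcal D_n$ satisfies $\|AP-PA\|_F^2=o_P(nd/\log n)$, then $\mathrm{ov}(P)\to1$.*

*Proof.* ***Step 1: spectral windows.*** Fix a large constant $C_1$, and let $N=\lceil C_1^2\log n\rceil$. Partition $\mathbb R$ into cells of length $\eta=\sqrt d/N$. W.h.p. at most $5N$ cells are occupied. Thus the cells holding at least $d/(10N)$ singular values, which we call heavy, together hold at least $d/2$.

By Lemma 1, with probability at least $1-3/C_1$ the squared cell counts sum to at most $C_1d^2/N$. On this event, Cauchy-Schwarz gives at least $N/(4C_1)$ heavy cells. Keep every third one, call them $\mathcal I_k$, and set
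$$F_k(s)=\big(1-\mathrm{dist}(s,\mathcal I_k)/\eta\big)_+,\qquad z_k=\sum_iF_k(s_i)\xi_iw_i.$$
The $z_k$ are mutually orthogonal. Given the singular values, each satisfies $\|z_k\|^2\ge d/(20Nn)$ with probability $1-o(1)$, since $d/N\to\infty$. Discard those that do not. With probability at least $1-3/C_1-o(1)$, a number $q\ge N/(24C_1)$ of them remain.

***Step 2: a lower bound.*** Let $\hat z_k=z_k/\|z_k\|$. Since $\|\Pi e\|\to0$, the projections of the $\hat z_k$ on $e^\perp$ have Gram matrix at least $I/2$. The construction is equivariant under rotations fixing $e$, so their span is a uniform $q$-dimensional subspace of $e^\perp$.

As $q\ge(C_1/24)\log n$, chi-square concentration and a union bound give $\sum_k(\hat z_k(i)-\hat z_k(j))^2\ge q/(2n)$ for all distinct $i,j\in[n]$, w.h.p. Let $D=I-(P+P^\top)/2$, so that $z^\top Dz=\frac12\sum_{i,j\in[n]}P_{ij}(z(i)-z(j))^2$. We obtain
$$\sum_kz_k^\top Dz_k\ge\frac{c}{C_1}\,\frac dn\,(1-\mathrm{ov}(P)).$$

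***Step 3: an upper bound.*** Put $F=(F_k)_k$. Since $De=0$,
$$\sum_kz_k^\top Dz_k=-\frac12\sum_{i,j=0}^d(w_i^\top Dw_j)\,\xi_i\xi_j\,\|F(s_i)-F(s_j)\|^2.$$
We have $\|F(s)-F(t)\|^2\le2\min(1,|s-t|/\eta)^2$. By Cauchy-Schwarz, the square of the last display is at most
$$\|AP-PA\|_F^2\sum_{0\le i\ne j\le d}\frac{\xi_i^2\xi_j^2}{(s_i+s_j)^2\max(\eta,|s_i-s_j|)^2}.$$
Terms with a zero index contribute $O_P(d/n^3)$ to the sum. The others contribute $O_P(dN/n^3)$, by (6) and $\mathbb E[\xi_i^2\xi_j^2\mid s]\le n^{-2}$. Thus $\sum_kz_k^\top Dz_k=o_P(d/n)$. Compare with Step 2 and let $C_1\to\infty$. ∎

**Lemma 7.** *Every near-minimizer satisfies $\mathrm{cor}(\hat P)=\rho\langle X\hat P,X'\rangle/(nd)+o_P(1)$. In the raw case,*
$$\mathrm{cor}(\hat P)=O_P\bigg(\frac{\sqrt{f(\hat P)}+\sigma d\sqrt n}{\sigma^2n\sqrt d}\bigg)+o_P(1).\tag{7}$$

*Proof.* Write $X=\rho X'+\sqrt{1-\rho^2}\,Z'$, with $Z'$ standard Gaussian and independent of $X'$. Then $\|Z'\Pi'\|_F=O_P(d)$. Also $A\hat P(I-\Pi')=\mathcal L(\hat P)(I-\Pi')$, so $\|X\hat P(I-\Pi')\|_F=O_P(\sqrt d)$. Splitting along $\Pi'$ gives $\langle X\hat P,Z'\rangle=O_P(d\sqrt{nd})=o_P(nd)$, which proves the first claim.

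Let $N=X\hat PX'^\top$. Taking traces in $X\mathcal L(\hat P)X'^\top=SN-(1+h)NS'$ gives
$$hn\operatorname{Tr}N=\langle S-S'-h(S'-nI),N\rangle-\langle\mathcal L(\hat P),X^\top X'\rangle.$$
Both $\|N\|_F$ and $\|X^\top X'\|_F$ are $O_P(n\sqrt d)$. Now use (4), $h=\sigma^2$ and $\operatorname{Tr}N=\langle X\hat P,X'\rangle$. ∎

## C Proof of Theorem 1

***Step 1: a competitor.*** Assume $\sigma\ll\sigma_0/\log n$, and put
$$E=U^\top(V-U)(I-V^\top V)+(U-V)^\top V.$$
Then $Ee=E^\top e=0$, and $I+E$ satisfies (2) with $M=I$. Inverse square roots and square roots are Lipschitz in operator norm near the identity, by their power series. Hence $\|U-V\|_{\rm op}=O_P(\sigma)$ and $\|\Sigma-\Sigma'\|_{\rm op}=O_P(\sigma\sqrt n)$. Evaluating $g(I)$ for the pair $(X,X')$ and using (4), we get
$$\|A(I+E)-(I+E)A'\|_F=O_P(\sigma d\sqrt n).$$

The matrix $E$ has rank at most $2d$ and operator norm $O_P(\sigma)$. Its law is invariant under conjugation by rotations of $e^\perp$. The projections of two coordinate vectors on $e^\perp$ have inner product $-1/n$, and orthogonalizing them changes $E_{ij}$ by $O(\|E\|_{\rm op}/n)$. So Lemma 4 gives
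$$\tau:=n\max_{i\ne j}|E_{ij}|=O_P\big(\sigma\sqrt{(d+\log n)\log n}\big).$$

W.h.p. $P^\circ=(I+E+\tau J)/(1+\tau)$ is bistochastic, and $\|P^\circ-I\|_{\rm op}\to0$. Let $m=\min(d,\log n)$. Since $(d+\log n)m\le2d\log n$,
$$\|AP^\circ-P^\circ A'\|_F=O_P(\sigma d\sqrt n+\tau\sqrt{nd})=o_P(\sqrt{nd/m}).$$

***Step 2: success.*** The error in (5) is also $o_P(\sqrt{nd/m})$. Near-optimality therefore gives $\|A\hat P-\hat PA'\|_F^2=o_P(nd/m)$. If $d=O(\log n)$, apply Lemma 5. If $d\gg\log n$, the bistochastic matrix $P=\hat PP^{\circ\top}$ satisfies
$$\|AP-PA\|_F\le\|A\hat P-\hat PA'\|_F+\|AP^\circ-P^\circ A'\|_F.$$
Lemma 6 gives $\mathrm{ov}(P)\to1$. Hence $\mathrm{ov}(\hat P)\to1$ and $\mathrm{cor}(\hat P)\to1$.

***Step 3: failure caused by the scale.*** Assume now $\sigma\gg\sigma_0\log n$. If $\sigma\sqrt d=O(\log n)$, then the program is raw and $\sigma^2\sqrt n\gg\log^2n$. Equation (7) gives $\mathrm{cor}(\hat P)\to0$.

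***Step 4: failure caused by the noise.*** It remains to treat $\sigma\sqrt d\gg\log n$. Let $\Psi=\Pi(A-B)\Pi'$ and $G=A\Psi-\Psi B$. Then
$$\langle\hat P,G\rangle=\langle\mathcal L(\hat P),\Psi\rangle,\qquad\operatorname{Tr}G=\|\Psi\|_F^2.$$
Since $G=(A-n\Pi)\Psi-\Psi(B-n\Pi')$, we have $\|G\|_F=O_P(\sqrt{nd}+|h|n)\|\Psi\|_F$.

The law of $G$ is invariant under orthogonal conjugation. By Lemma 4, all entries of $G-(\operatorname{Tr}G/n)I$ are $O(\|G\|_F\log n/n)$ w.h.p. The entries of $\hat P$ are nonnegative and sum to $n$, so
$$\mathrm{ov}(\hat P)=O_P\bigg(\frac{(\sqrt{nd}+|h|n)\log n}{\|\Psi\|_F}\bigg).\tag{8}$$

Let $\tilde S=(1+h)S'$ and $\nu=\sigma d\sqrt n+|h|n\sqrt d$. We claim that $\nu=O_P(\|S-\tilde S\|_F)$. Each off-diagonal entry of $S-YY^\top$ or $S-S'$ is a sum of $n$ i.i.d. centered variables, with variance at least $\sigma^2$ and fourth moment $O(\sigma^4)$. By the central limit theorem and Markov's inequality, half of these entries exceed $c\sigma\sqrt n$ in absolute value, with probability at least $1-2c-o(1)$. This accounts for the first term of $\nu$. The second term is negligible in the normalized case. In the raw case it follows from $\operatorname{Tr}(\tilde S-S)=(1+o_P(1))\sigma^2nd$.

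Finally, $XX'^\top=\rho(S+\sigma XZ^\top)$ gives
$$X\Psi X'^\top=\rho S(S-\tilde S)+\rho\sigma\big[(S-nI)XZ^\top-XZ^\top(\tilde S-nI)\big].$$
As $\|XZ^\top\|_F=O_P(d\sqrt n)$ and $d\ll n$, the second term has norm $o_P(n\nu)$. Thus $\nu=O_P(\|\Psi\|_F)$, and (8) becomes $\mathrm{ov}(\hat P)=O_P(\log n/(\sigma\sqrt d))\to0$. Here $d\gg\log n$, so $\mathrm{cor}(\hat P)\to0$. ∎

## D Proof of Theorem 3

Let $L=\log n$, $\theta=\sqrt{1-\varepsilon}$ and $r^2=2L+2d\log L$. A Chernoff bound with parameter $(1-1/L)/2$ gives $\mathbb P(\chi_d^2>r^2)=O(n^{-1}L^{-d/2})$. So w.h.p. all columns $x_i,x_j'$ have norm at most $r$.

***Step 1: a truncated Gaussian coupling.*** The density of $\mathcal N(\theta y,\varepsilon I)$ with respect to $\mathcal N(0,I)$ is the Mehler kernel
$$k(x,y)=\varepsilon^{-d/2}\exp\Big(\frac{\|x\|^2}2-\frac{\|x-\theta y\|^2}{2\varepsilon}\Big).$$
It is symmetric and invariant under simultaneous rotations. Put $\bar k=\min(k,n^{1-\varepsilon/2})$.

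Let $\|y\|\le r$ and $x=\theta y+\sqrt\varepsilon z$, with $z$ standard Gaussian. Then
$$\log k(x,y)\le(1-\varepsilon)L+\tfrac32d\log L+\sqrt\varepsilon\,|\langle y,z\rangle|.$$
For $C_0\ge6$, the event $k\ne\bar k$ requires $\sqrt\varepsilon|\langle y,z\rangle|\ge\varepsilon L/4$, which has probability at most $2\exp(-\varepsilon L/96)$. The event $\|x\|>2r$ has probability at most $1/n$. For large $C_0$, Cauchy-Schwarz therefore gives
$$\Big\|\mathbb E_{x\sim\mathcal N(0,I)}\big[\bar k(x,y)\mathbf 1_{\|x\|\le2r}\,(1,x)\big]-(1,\theta y)\Big\|\le L^{-5}.$$

***Step 2: uniform concentration.*** Each coordinate of this integrand is bounded by $2rn^{1-\varepsilon/2}$ and has second moment at most $4r^2n^{1-\varepsilon/2}$. By Bernstein's inequality, its empirical mean deviates by more than $L^{-6}$ with probability at most $2\exp(-cn^{\varepsilon/2}L^{-13})\le\exp(-L^3)$.

The integrand is $n^2$-Lipschitz in $y$ on the ball of radius $r$. This ball has an $n^{-3}$-net of size at most $\exp(L^2)$. Hence w.h.p.
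$$\sup_{\|y\|\le r}\Big\|\frac1n\sum_{i=1}^n\bar k(x_i,y)(1,x_i)-(1,\theta y)\Big\|\le3L^{-5},$$
and the same holds for $X'$.

***Step 3: exact correction.*** In this step, indices run over $[n]$. Let $u_i,v_j\in\mathbb R^{d+1}$ be the columns of $\sqrt nU,\sqrt nV$ with a first coordinate $1$ added. Then $\frac1n\sum_iu_iu_i^\top=\frac1n\sum_jv_jv_j^\top=I$. W.h.p. they are the images of $(1,x_i)$ and $(1,x_j')$ under linear maps within $n^{-1/3}$ of the identity.

For any $R\in\mathcal O(d)$, put $H_{ij}=\bar k(x_i,Rx_j')$ and $\bar M=\operatorname{diag}(1,\theta R)$. By Step 2,
$$\frac1n\sum_iH_{ij}u_i=\bar Mv_j+\alpha_j,\qquad\frac1n\sum_jH_{ij}v_j=\bar M^\top u_i+\beta_i,$$
with $\|\alpha_j\|,\|\beta_i\|=O(L^{-5})$ uniformly in $i,j,R$. These equations imply that $N:=\frac1n\sum_j\alpha_jv_j^\top$ equals $\frac1n\sum_iu_i\beta_i^\top$. Define
$$E_{ij}=\langle u_i,\alpha_j\rangle+\langle\beta_i,v_j\rangle-u_i^\top Nv_j.$$
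Then $H-E$ satisfies both equations without error, and $|E_{ij}|\le L^{-3}$. Therefore
$$P=\frac{(H-E)/n+L^{-3}J}{1+L^{-3}}$$
is bistochastic and satisfies (2) with $M=\theta R/(1+L^{-3})$.

***Step 4: conclusion.*** We have $\theta/(1+L^{-3})\ge1-\varepsilon$. The realizable matrices $M$ form a convex set, and the convex hull of $\mathcal O(d)$ is the operator-norm unit ball. This proves the first assertion. Convexity gives
$$\sqrt{g((1-\varepsilon)M)}\le\sqrt{g(M)}+\varepsilon\sqrt{g(0)},$$
and $g(0)\le f(J)=O_P(nd)$. This proves (3). ∎

## E Proof of Theorem 2

The assumption on $d$ says that $\varepsilon\sqrt d\to0$. Since $f(P)\ge g(UPV^\top)$ on $\mathcal C_n$, equation (3) gives
$$\sqrt{f(\hat P)}\le\min_{\mathcal C_n}\sqrt f+o_P(\sqrt n).\tag{9}$$
We may thus use competitors with negative entries, such as the matrix $\Omega$ of Lemma 3. With (5), this yields
$$\|A\hat P-\hat PA'\|_F=O_P(\sigma\sqrt{nd}+|h|n\sqrt d)+o_P(\sqrt n).\tag{10}$$

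***Step 1: success.*** If $\sigma\ll\sigma_c$, then $\sigma\sqrt d\to0$ and (10) is $o_P(\sqrt n)$. Apply Lemma 5.

***Step 2: failure of the normalized program.*** Let $\gamma=\sigma\sqrt d\to\infty$ and $\tilde P_{ij}=w_i^\top\hat Pw_j'$. Then $\sum_{ij}\tilde P_{ij}^2\le d$, and (10) gives $\sum_{ij}(s_i-s_j')^2\tilde P_{ij}^2=O_P(\gamma^2)$. Split the sum
$$\langle X\hat P,X'\rangle=\sum_{ij}s_is_j'\tilde P_{ij}\langle p_i,p_j'\rangle$$
according to whether $|s_i-s_j'|$ exceeds $\eta=\gamma^{4/3}/\sqrt d$.

By Cauchy-Schwarz, distant pairs contribute $O_P(n\sqrt d\,\gamma/\eta)=O_P(nd\gamma^{-1/3})$. By Cauchy-Schwarz and Lemma 2(b) with $m=\lceil\gamma^{5/3}\rceil$, close pairs contribute $O_P(nd\gamma^{-1/6})$. Lemma 7 gives $\mathrm{cor}(\hat P)\to0$.

***Step 3: failure of the raw program.*** Let $\Gamma=\sigma^2\sqrt{nd}\to\infty$. Here $\sigma d=o(\Gamma)$, so by (7) it suffices to show $\sqrt{f(\hat P)}=o_P(\Gamma\sqrt n)$. If $\Gamma>d$, this follows from $f(\hat P)=O_P(nd)$.

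Otherwise, let $m=\lceil d/\Gamma\rceil$. Orthonormalize $e,Ae,\dots,A^de$ into $q_0,\dots,q_d$. In this basis $A$ is tridiagonal. Its off-diagonal entries are uniformly $O_P(\sqrt{nd})$: the first is at most $\|Ae\|$, and the others are at most $\|\Sigma^2-nI\|_{\rm op}$, because $q_1,\dots,q_d$ span the row space of $U$.

Put $H=\sum_{k=0}^{m-1}(1-k/m)q_kq_k^\top$. Then $H\Omega\in\mathcal C_n$, $\|H\|_F^2\le m$, and $\|AH-HA\|_F^2=O_P(nd/m)$. Consequently,
$$\sqrt{f(H\Omega)}\le\|AH-HA\|_F+\|A\Omega-\Omega A'\|_F+h\|H\|_F\|A'\|_{\rm op}=O_P(\sqrt{n\Gamma}+\sigma\sqrt{nd}).$$
This is $o_P(\Gamma\sqrt n)$, and (9) completes the proof. ∎

## F Proofs of Section 3

### F.1 Proof of Corollary 1

Let $\Delta_k$ be the optimality gap after $k$ Frank-Wolfe steps. Let $\Theta=4(\|A\|_F+\|B\|_F)^2=O_P(n^2d)$, which bounds $\Delta_0$ and $\|\mathcal L(P-\tilde P)\|_F^2$ for $P,\tilde P\in\mathcal D_n$. Convexity gives
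$$\Delta_{k+1}\le\frac{k+1}{k+2}\Delta_k+\frac\Theta{(k+2)^2}.$$
Hence $\Delta_T=O(\Theta\log T/T)=o_P(n)$. So $P_0$ is a near-minimizer, and $c^2(P_0,I)=o_P(d)$.

Comparing each Ping and Pong step with the identity gives
$$\|(Q_k-I)X\|_F\le2\|X(P_{k-1}-I)\|_F+2\|Y-X\|_F,\qquad\|X(P_k-I)\|_F\le2\|Q_kX-Y\|_F.$$
Since $\sigma\to0$, the first claim follows by induction.

If $d\gg\log n$ and $K\ge2$, the permutation $P_{K-1}$ moves $o_P(n)$ indices. By a union bound, all submatrices of $X$ with $o(n)$ columns have operator norm $o_P(\sqrt n)$. Thus $\|YP_{K-1}^\top X^\top/n-I\|_{\rm op}\to0$, and $\|Q_K-I\|_{\rm op}\to0$. Uniformly in $i\ne j$, we then have $\|Q_Kx_i-y_i\|=o_P(\sqrt d)$ and, w.h.p., $\|Q_Kx_j-y_i\|\ge\sqrt d$. So $P_K=I$. ∎

### F.2 Proof of Theorem 4

Here $h=\sigma^2\to0$ and $\delta:=1/(h\sqrt n)\to0$.

***Step 1: positivity is inactive.*** The spectra of $\Sigma^2$ and $\Lambda^2$ are $(1+o_P(1))hn$ apart, so $g(M)\ge(1-o_P(1))h^2n^2\|M\|_F^2$. Since $g(0)=O_P(n)$, the unconstrained minimizer of $g$ has norm $O_P(\delta)$. By Theorem 3 it is realized in $\mathcal D_n$. Hence w.h.p. $P_0$ minimizes $f$ on the whole affine space $\{Pe=P^\top e=e\}$.

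***Step 2: the Lagrange equations.*** It follows that $A\mathcal L(P_0)-\mathcal L(P_0)B=\alpha e^\top+e\beta^\top$ for some vectors $\alpha,\beta$. As in Fan et al. [2023], we solve this in the eigenbases. Let $\mu_j=(1+h)s_j'^2$ and $\tilde P_{ij}=w_i^\top P_0w_j'$. There are numbers $\phi_i,\psi_j$ such that
$$(s_i^2-\mu_j)^2\tilde P_{ij}=\xi_i\xi_j'(\phi_i+\psi_j),\qquad0\le i,j\le d.$$
The case $i=j=0$ gives $\phi_0+\psi_0=0$, so after a shift both vanish. For $i\ge1$, the constraint $P_0e=e$ reads
$$\sum_{j=0}^d\xi_j'^2\frac{\phi_i+\psi_j}{(s_i^2-\mu_j)^2}=1.\tag{11}$$
The constraint $P_0^\top e=e$ gives the symmetric equations.

In (11), the weight of $j=0$ is $(1+o_P(1))n^{-2}$, and the other weights are $O_P(\delta^2n^{-2})$. Therefore $\phi_i,\psi_j=(1+o_P(1))n^2$ for $i,j\ge1$. Solving (11) gives $\phi_i=\phi(s_i^2)$, where
$$\phi(t)=\frac{1-\sum_{j\ge1}\xi_j'^2\psi_j(t-\mu_j)^{-2}}{\sum_{j\ge0}\xi_j'^2(t-\mu_j)^{-2}}.$$
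On the complex disc $|t-n|\le hn/4$, this function is w.h.p. analytic, and $\phi/n^2\to1$ uniformly. Likewise $\psi_j=\psi(\mu_j)$, with the same properties on $|t-(1+h)n|\le hn/4$.

Substitute $t=n+hnz$ in $\phi$ and $t=(1+h)n-hnz'$ in $\psi$. The analytic function
$$\kappa(z,z')=\frac{\phi+\psi}{2n^2(1-z-z')^2}$$
then converges uniformly to $(1-z-z')^{-2}$ on $|z|,|z'|\le1/4$.

***Step 3: a Krylov expansion.*** Let $W=(S-nI)/\sqrt n$ and $\tilde W=(1+h)(S'-nI)/\sqrt n$, with eigenvalues $\omega_i$ and $\tilde\omega_j$. Recall that $a=Xe$, $a'=X'e$ and $s_i\xi_i=\langle p_i,a\rangle$. Up to a positive scalar, $XP_0Y^\top$ equals
$$\sum_{i,j}\kappa(\delta\omega_i,-\delta\tilde\omega_j)\,\langle p_i,a\rangle\langle p_j',a'\rangle\,p_ip_j'^\top.$$
This is a kernel matrix in the flat limit, in the sense of Barthelmé and Usevich [2021].

Replace $\kappa$ by its interpolating polynomial $\sum_{k,l=0}^{d-1}C_{kl}z^kz'^l$ at these nodes. The nodes tend to zero. By Cauchy's formula for divided differences, $C$ converges to the matrix of Taylor coefficients
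$$C^\infty_{kl}=\frac{(k+l+1)!}{k!\,l!}=\int_0^\infty\frac{t^k}{k!}\frac{t^l}{l!}\,t\exp(-t)\,dt,$$
which is positive definite. Our matrix is now $\mathcal KDCD\tilde{\mathcal K}^\top$, where $D=\operatorname{diag}(1,\delta,\dots,\delta^{d-1})$, and $\mathcal K,\tilde{\mathcal K}$ have columns $W^ka$ and $(-\tilde W)^ka'$.

The pair $(a,W)$ converges in law to a Gaussian vector and an independent GOE matrix. So $\mathcal K$ and $\mathcal K^{-1}$ are tight. Also $a'-a\to0$ and $\tilde W-W\to0$. Take QR decompositions $\mathcal K=RH$ and $\tilde{\mathcal K}=\tilde R\tilde H$, with $H,\tilde H$ upper triangular with positive diagonals. The columns of $R$ are the $r_k$, and $\tilde R-R\operatorname{diag}((-1)^k)\to0$.

Since $D^{-1}HD-\operatorname{diag}(H)\to0$, and similarly for $\tilde H$, our matrix equals $RN\tilde R^\top$ with
$$N=D\big(\operatorname{diag}(H)\,C^\infty\operatorname{diag}(H)+o_P(1)\big)D.$$

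***Step 4: the polar factor.*** For each $k\le d$, the leading $k\times k$ minor of $N$ is w.h.p. positive and of order $\delta^{k(k-1)}$. All other $k\times k$ minors are of smaller order. After rescaling, the exterior power $\wedge^kN$ thus converges to the projector on the wedge of the first $k$ coordinate vectors.

So the wedges of the first $k$ left and right singular vectors of $N$ approach that wedge, with a common sign. By induction on $k$, the $k$th left and right singular vectors approach the $k$th coordinate vector, again with a common sign. The polar factor of $N$ therefore tends to $I$, and
$$Q_1=\tilde RR^\top+o_P(1)=R_X+o_P(1).$$

***Step 5: later rounds.*** Neither step changes when $Y$ is replaced by $X'$. In fixed dimension, the empirical measure of a standard Gaussian sample is within $O_P(n^{-2c})$ of $\mathcal N(0,I)$ in quadratic Wasserstein distance, for some $c=c(d)>0$ [Fournier and Guillin, 2015, Theorem 1]. By rotational invariance of $\mathcal N(0,I)$,
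$$\|Q_1XP_1-X'\|_F=O_P(n^{1/2-2c}).$$
Later steps do not increase this residual. The triangle inequality then gives $\sup_{k\ge1}\|Q_{k+1}-Q_k\|_F=O_P(n^{-2c})$, so $Q_K-R_X\to0$ uniformly over $K\le n^c$.

It follows that $\|XP_K-R_XX\|_F=o_P(\sqrt n)$. Both errors therefore converge to $\|R_X-I\|_F^2=4\lfloor d/2\rfloor$. ∎
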